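\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\I{\mathrm{I}}
\def\d{\,\mathrm{d}}
\def\var{\mathrm{var}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}

\begin{document}

\title{\bf Minimax detection of oscillating functional dependence by Chatterjee's correlation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee's correlation coefficient is valued for detecting oscillating relationships, and Gao and Li have embedded it in a family indexed by a kernel $h$ and a c.d.f.\ $F$. We determine how much oscillation can be detected, and which member of the family detects the most. The criterion is the worst-case power of a level-$\alpha$ test of independence, based on $n$ observations with unknown continuous marginals, against relationships $Y=f(X)$ that cross each level at most $L$ times. The critical order is $L\asymp n^{5/4}$. The one-sided rank test with a fixed Lipschitz kernel reaches this order if and only if the kernel is of negative type. The other kernels, among them $|y-z|^3$, fail once $L/n\to\infty$. If $n^{5/2}/L^2\to\tau\in(0,\infty)$, the worst-case power of Chatterjee's own test tends to $\Phi(\tau/\sqrt{90}-z_\alpha)$, and every other fixed member of the family does strictly worse. For relationships that are $L$-Lipschitz on the quantile scale, we show that the minimax power over all tests tends to $\Phi(2\tau/\sqrt{90}-z_\alpha)$. It is attained by combining Chatterjee's coefficient with a count of turning points.
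\end{abstract}

\section{Introduction}
Recognizing from data that a random scalar $Y$ is a function of another scalar $X$ is a basic task in statistics. Classical correlations do it well when the function is monotone. The task becomes harder as the function oscillates more, and with enough oscillation a noiseless scatter plot looks like an independent sample. Coefficients of functional dependence are meant to postpone this breakdown. It is therefore natural to ask when the breakdown must occur, and which coefficient postpones it the longest.

\subsection{The family of Chatterjee's correlation coefficients}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ copies of $(X,Y)$, whose marginals are continuous throughout the paper. Let $Y_{[1]},\dots,Y_{[n]}$ be the responses in increasing order of the $X_i$'s, and let $R_{[i]}$ be the rank of $Y_{[i]}$. The coefficient of \citet{C21} is
\[
\xi_n=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|R_{[i+1]}-R_{[i]}|.
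\]
It converges almost surely to the measure $\xi\in[0,1]$ of \citet{DSS}, which is $0$ exactly under independence and $1$ exactly when $Y$ is a function of $X$. For a kernel $h$ on $[0,1]^2$ and a c.d.f.\ $F$, \citet{GL} introduced
\[
\xi_n^{(h,F)}=1-\frac{n\sum_{i=1}^{n-1}h\big(F(Y_{[i]}),F(Y_{[i+1]})\big)}{\sum_{i,j=1}^n h\big(F(Y_i),F(Y_j)\big)} .
\]
Taking for $F$ the empirical c.d.f.\ of the $Y_i$'s gives their rank-based coefficient $\widetilde\xi_n^{(h)}$. With $h_\gamma(y,z)=|y-z|^\gamma$, we have $\widetilde\xi_n^{(h_1)}=\xi_n$. Gao and Li found the limits and null distributions of these coefficients, and characterized the kernels whose limit always lies in $[0,1]$.

\subsection{Motivation}
The family was built to be more sensitive than $\xi_n$ to perfect or nearly perfect dependence, above all for winding functions. In the simulations of Gao and Li the kernel $h_3$ comes out best, although its limit can be negative. They leave open how $h$ and $F$ should be chosen, and whether ranks should be used.

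The values of different coefficients are on different scales, so sensitivity has to be compared through power. A fixed function cannot separate the members, since all of them detect it eventually. Nor can the class of all functions, against which power is trivial \citep{BD}. We therefore bound the amount of oscillation by a number $L$, let $L$ grow with $n$, and study the power against the worst function.

\subsection{Our contributions}
The following results hold for one-sided tests with fixed $h$ and $F$, when the marginals are unknown.
\begin{enumerate}
\item Chatterjee's test detects all functions with $L=o(n^{5/4})$ oscillations, and no test improves this order. It remains rate-optimal under noise, over a class of bounded variation, when $L\ge\sqrt n$ (Theorem \ref{T1}).
\item A rank-based coefficient with a Lipschitz kernel has the exponent $5/4$ if and only if its limit always lies in $[0,1]$. Otherwise its exponent is $1$ (Theorem \ref{T2}).
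\item We compute the exact worst-case power of Chatterjee's test against noiseless functions at the critical order. Up to scaling, $h_1$ applied to ranks is the unique best member of the family (Theorem \ref{T3}).
\item For functions that are Lipschitz on the quantile scale, we compute the exact minimax power over all tests and give a simple rank test that attains it (Theorem \ref{T4}).
\end{enumerate}
The exponent $5/4$ has appeared before, in two-sample testing and in card shuffling. Section \ref{related} describes what we take from those works. The main new results are Theorems \ref{T2}--\ref{T4}.

\paragraph*{Outline of the paper.} Section \ref{S2} sets up the problem and gives the detection boundary. Section \ref{S3} treats the choice of $h$ and $F$. Section \ref{S4} treats arbitrary tests, and Section \ref{S5} lists open questions. All proofs are in the Supplementary Material at the end.

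\paragraph*{Notations.} Let $U=F_X(X)$ and $V=F_Y(Y)$, which are uniform on $[0,1]$. Their sample values, in increasing order of $X$, are $U_{(i)}$ and $V_{[i]}$. Put $G(u,v)=\P(V\le v\mid U=u)$, so that $\xi=6\iint(G(u,v)-v)^2\d u\d v$. We write $\mathrm{TV}$ for the total variation of a function on $(0,1)$, minimized over changes on null sets. The standard normal c.d.f.\ is $\Phi$, the level $\alpha\in(0,1)$ is fixed, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Integrals without limits are over $[0,1]$.

\section{The detection boundary}\label{S2}
We measure oscillation in three ways. Each depends only on the copula, so the marginals are left free.

\begin{definition}[Classes of alternatives]
Let $L\ge1$ and $0<\varepsilon\le1$.
\begin{enumerate}[label=\rm(\roman*)]
\item $\cL(L)$ is the set of laws with $V=f(U)$ for an $L$-Lipschitz function $f$.
\item $\cM(L)$ is the set of laws with $V=f(U)$ such that, for almost every $v$, $\I(f\le v)$ is a step function with at most $L$ jumps.
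\item $\cV(L,\varepsilon)$ is the set of laws with $\xi\ge\varepsilon$ and $\int\mathrm{TV}(G(\cdot,v))\d v\le L$.
\end{enumerate}
\end{definition}

We have $\cL(L)\subset\cM(L)\subset\cV(L,1)$; see \eqref{area} for the first inclusion. For integer $L$, the class $\cL(L)$ contains $Y=\cos(\pi LX)$ with $X$ uniform on $[0,1]$. Suppose that $g$ is continuous with at most $L$ strictly monotone pieces, for example a polynomial of degree $L$. Then $Y=g(X)$ belongs to $\cM(L)$ for every continuous law of $X$. After independent noise is added, it belongs to $\cV(L,\xi)$.

The kernels and c.d.f.s satisfy the regularity conditions of Gao and Li.
\begin{enumerate}[label=\rm(C\arabic*)]
\item\label{C1} $h:[0,1]^2\to[0,\infty)$ is continuous and symmetric, and vanishes exactly on the diagonal.
\item\label{C2} $F$ is a continuous and strictly increasing c.d.f.\ on $\R$.
\end{enumerate}
Let $C_h=\iint h$, and define the centered kernel
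\[
K_h(y,z)=h(y,z)-\int h(y,t)\d t-\int h(t,z)\d t+C_h .
\]
Norms and inner products of kernels are those of $L^2([0,1]^2)$. Under independence, $\sqrt n\,\widetilde\xi_n^{(h)}$ is asymptotically $N(0,\sigma_h^2)$ with $\sigma_h=\|K_h\|/C_h$. In particular, $\|K_{h_1}\|^2=2/45$ and $\sigma_{h_1}^2=2/5$.

\begin{definition}[Tests and worst-case power]
The test $\phi_n^{(h)}$ rejects independence when $\sqrt n\,\widetilde\xi_n^{(h)}>z_\alpha\sigma_h$, and $\phi_n^{(h_1)}$ is called Chatterjee's test. The test $\phi_n^{(h,F)}$ rejects when $\sqrt n\,\xi_n^{(h,F)}>z_\alpha\widehat\sigma_n$, where $\widehat\sigma_n$ is a consistent estimator of the asymptotic null standard deviation computed from the $Y_i$'s. A general sequence of tests $\phi_n$ has asymptotic level $\alpha$ if $\limsup_n\sup_P\E_P\phi_n\le\alpha$, the supremum being over product laws with continuous marginals. Its worst-case power on a class $\mathcal A$ is
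\[
\beta(\phi_n,\mathcal A)=\inf_{P\in\mathcal A}\E_P\phi_n .
\]
\end{definition}

\begin{theorem}[Detection boundary]\label{T1}
Assume $L_n\ge\sqrt n$ and $0<\varepsilon_n\le1$, and put $\tau_n=\varepsilon_n^3n^{5/2}/L_n^2$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\tau_n\to\infty$, then $\beta(\phi_n^{(h_1)},\cV(L_n,\varepsilon_n))\to1$.
\item If $\tau_n\to0$, then $\limsup_n\beta(\phi_n,\cV(L_n,\varepsilon_n))\le\alpha$ for all tests of asymptotic level $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
Chatterjee's test uses neither $L_n$ nor $\varepsilon_n$. It detects a noiseless function with $L$ monotone pieces as soon as $n\gg L^{4/5}$, even if almost all pieces contain no observation.
\end{remark}

\begin{remark}
Our bounds for arbitrary tests use the freedom in the marginal law of $X$. For rank tests they hold with any prescribed continuous marginals.
\end{remark}

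\section{Pursuing the best $h$ and $F$}\label{S3}
\subsection{Pursuing the optimal rate}
Two further conditions enter.
\begin{enumerate}[label=\rm(C\arabic*),start=3]
\item\label{C3} $h$ is Lipschitz continuous.
\item\label{C4} (Negative type). $\iint h\d\lambda\d\lambda\le0$ for every finite signed measure $\lambda$ on $[0,1]$ of total mass zero.
\end{enumerate}
By \citet{S38}, a kernel satisfying \ref{C1} is of negative type if and only if $h(y,z)=\frac12\|\Psi(y)-\Psi(z)\|^2$ for a continuous map $\Psi$ into a real Hilbert space. This is the condition that \citet[Theorem 7]{GL} show to be equivalent to the limit always lying in $[0,1]$. It also decides the rate of detection.

\begin{theorem}[Necessary and sufficient condition for the optimal rate]\label{T2}
Assume \ref{C1} and \ref{C3}. Let $\mathcal A_n$ be any of $\cL(L_n)$, $\cM(L_n)$ and $\cV(L_n,1)$.
\begin{enumerate}[label=\rm(\roman*)]
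\item If \ref{C4} holds, then $\beta(\phi_n^{(h)},\mathcal A_n)\to1$ whenever $L_n=o(n^{5/4})$.
\item If \ref{C4} fails, then $\beta(\phi_n^{(h)},\mathcal A_n)\to1$ when $L_n/n\to0$, but $\beta(\phi_n^{(h)},\mathcal A_n)\to0$ when $L_n/n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The kernel $h_\gamma$ falls under (i) for $1\le\gamma\le2$ and under (ii) for $\gamma>2$. In the worst case, $h_3$ thus needs of the order of $L$ observations, where $h_1$ and $h_2$ need $L^{4/5}$.
\end{remark}

\subsection{Pursuing the optimal constant}
To separate the kernels of negative type, we work at the critical order:
\begin{equation}\label{crit}
n^{5/2}/L_n^2\to\tau\in(0,\infty),\qquad \mu:=\tau/\sqrt{90}.
\end{equation}
Define $e(h)=\langle K_h,K_{h_1}\rangle/(\|K_h\|\,\|K_{h_1}\|)$.

\begin{theorem}[The unique best member of the family]\label{T3}
Assume \eqref{crit}. Let $\mathcal A_n$ be $\cL(L_n)$ or $\cM(L_n)$.
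\begin{enumerate}[label=\rm(\roman*)]
\item $\beta(\phi_n^{(h_1)},\mathcal A_n)\to\Phi(\mu-z_\alpha)$.
\item Under \ref{C1}, $\limsup_n\beta(\phi_n^{(h)},\mathcal A_n)\le\Phi(e(h)\mu-z_\alpha)$. Here $e(h)<1$ unless $h$ is a positive multiple of $h_1$.
\item Under \ref{C1} and \ref{C2}, $\limsup_n\beta(\phi_n^{(h,F)},\mathcal A_n)\le\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
Direct integration gives $e(h_2)^2=9/10$ and $e(h_3)^2=1125/1547$. The larger values that $h_2$ and $h_3$ take in simulations come with the larger null variances $1$ and $221/126$, against $2/5$ for $h_1$. Theorem \ref{T3} concerns guaranteed power, and another kernel may be better against a particular function.
\end{remark}

\section{The minimax test}\label{S4}
All members of the family look at consecutive pairs. Consecutive triples carry more information. Let $N_n$ be the number of $i\in\{2,\dots,n-1\}$ for which $Y_{[i]}$ lies between $Y_{[i-1]}$ and $Y_{[i+1]}$, so that $n-2-N_n$ is the number of turning points. It is classical, going back to \citet{B74}, that
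\[
Z_n=\frac{N_n-n/3}{\sqrt{8n/45}}
\]
is asymptotically $N(0,1)$ under independence.

\begin{definition}[Combined test]
The test $\phi_n^*$ rejects independence when $Z_n>z_\alpha$ or $\xi_n>n^{-1/3}$.
\end{definition}

This rank test has asymptotic level $\alpha$ and takes $O(n\log n)$ time. It is consistent against every fixed dependent law, since then $\xi_n\to\xi>0$.

\begin{theorem}[Exact minimax power]\label{T4}
Assume \eqref{crit}. All tests $\phi_n$ of asymptotic level $\alpha$ satisfy
\[
\limsup_n\beta(\phi_n,\cL(L_n))\le\Phi(2\mu-z_\alpha),
\]
and $\beta(\phi_n^*,\cL(L_n))\to\Phi(2\mu-z_\alpha)$.
\end{theorem}

\begin{remark}
Fix a target power $\beta_0\in(\alpha,1)$, put $z=z_\alpha+\Phi^{-1}(\beta_0)$, and let $n\sim aL^{4/5}$. On both $\cL(L)$ and $\cM(L)$, Chatterjee's test reaches $\beta_0$ in the limit exactly when $a\ge(90z^2)^{1/5}$. No test reaches it when $a<(90z^2/4)^{1/5}$. Asymptotically, Chatterjee's test therefore needs at most $4^{1/5}\approx1.32$ times as many observations as any other test.
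\end{remark}

\subsection{An identity for turning points}
The least favorable function turns out to be the tent map
\[
t_m(u)=|2\{mu\}-1|,\qquad m=\lfloor L/2\rfloor,
\]
where $\{\cdot\}$ is the fractional part. It gives the copula of a cosine wave under a uniform design. The main difficulty is to show that no other function is harder to detect. We do this by writing the expected excess of $N_n$ as an integral of squares.

Let $V=f(U)$, and let $\nu_v$ be the conditional law of $U$ given $V=v$. Extend $f$, $G(\cdot,v)=\I(f\le v)$ and $\nu_v$ to $\R$ so that they are even and $2$-periodic. Define
\[
p^\pm(x,v)=\int_0^\infty ne^{-nt}G(x\pm t,v)\d t,\qquad p=\frac{p^++p^-}2,\qquad q=\frac{p^+-p^-}2,
\]
and $\rho(x,v)=\int_\R\frac n2e^{-n|x-x'|}\,\nu_v(\mathrm dx')$. Put $S_n=\sum_{i<n}|V_{[i+1]}-V_{[i]}|$.

\begin{proposition}[Mean formulas]\label{P1}
Let $V=f(U)$, and let $\kappa$ be a Poisson variable with mean $n$, independent of the data. Uniformly in $f$,
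\begin{align}
\E S_\kappa&=\frac n3-2n\iint\big\{(p-v)^2+q^2\big\}\d x\d v+O(1),\label{meanS}\\
\E N_\kappa&=\frac n3+2n\iint q^2\rho\d x\d v+2n\iint q^2\,\nu_v(\mathrm dx)\d v+O(1).\label{meanN}
\end{align}
\end{proposition}

\begin{remark}
We indicate how this is used. The function $q(\cdot,v)$ is a zigzag that turns only where $f$ crosses $v$. If $\E\xi_n\to0$, its slopes are mostly close to $nv$ and $-n(1-v)$. With at most $L$ turns it cannot stay near zero, and Lemma \ref{sharp} gives the sharp bounds. If $\E\xi_n$ stays away from zero, the second clause of $\phi_n^*$ rejects.
\end{remark}

\subsection{Other related works}\label{related}
Against smooth parametric local alternatives, Chatterjee's test is rate-suboptimal \citep{CB,SDH,B22}. \citet{ADN} found its $n^{-1/4}$ boundary there, and proved its optimality for testing a nonzero value of $\xi$. \citet{LH} and \citet{AD} improve the boundary by smoothing over more neighbors. These results concern weak smooth dependence, whereas Theorems \ref{T2}--\ref{T4} concern laws with $\xi=1$. The two goals can conflict; see Remark \ref{lags}.

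Two works from other fields are closer to ours. \citet{DKN} showed that the two-sample problem, with separation $\epsilon$ over partitions into $k$ intervals, has sample complexity of order $\max(k^{4/5}\epsilon^{-6/5},k^{1/2}\epsilon^{-2})$. Theorem \ref{T1} is a counterpart of their first term. We borrow three ideas from them: the differential equation behind \eqref{meanS}, patterns that are invisible to two observations, and a reduction to tests based on order. \citet{CO}, building on \citet{BaD} and \citet{DFH}, proved that a shelf shuffler needs of the order of $n^{5/4}$ shelves to mix $n$ cards, and found the limiting profile. The ranks of a sample from $t_m$ correspond to such a shuffle, and Lemma \ref{LAN} is essentially their result. Neither work gives sharp power over a class of functions or compares kernels. We have not found \eqref{meanN}, or the extremal property of the tent map, in the literature.

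\section{Discussion}\label{S5}
For guaranteed power against oscillating functions, the choices left open by Gao and Li have a definite answer. One should use ranks, the kernel should be of negative type, and the best kernel is $|y-z|$. A further gain requires leaving the family, and on the Lipschitz class turning points deliver all of it.

Several questions remain. First, on $\cM(L)$ we have only placed the limiting minimax power between $\Phi(\mu-z_\alpha)$ and $\Phi(2\mu-z_\alpha)$. Second, under noise we have the rate for $L\ge\sqrt n$ but not the constant. Third, Theorem \ref{T3} does not cover kernels that change with $n$ or with the data, although the bound of Theorem \ref{T4} applies to them.

\appendix
\section*{Supplementary Material}
Below, $c$ and $C$ are positive constants that depend at most on $h$. We often write $L$ and $\varepsilon$ for $L_n$ and $\varepsilon_n$. Put $S_n^{(h)}=\sum_{i<n}h(V_{[i]},V_{[i+1]})$ and $T_n=\sum_{i<n}|R_{[i+1]}-R_{[i]}|$, and let $R_i$ be the rank of $Y_i$.

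\section{Proofs of Theorem \ref{T1}(i) and Theorem \ref{T2}}

\begin{lemma}\label{mom}
Under \ref{C1} and \ref{C3}, uniformly in the law of $(X,Y)$,
\[
\var\,\widetilde\xi_n^{(h)}=O(n^{-1}),\qquad \E\widetilde\xi_n^{(h)}=1-\frac{\E S_n^{(h)}}{nC_h}+O(n^{-1/2}).
\]
For $h=h_1$ the last error is $O(n^{-1})$.
\end{lemma}
\begin{proof}
The normalization $n^{-2}\sum_{i,j}h(i/n,j/n)$ equals $C_h+O(1/n)$. Replacing one observation alters a bounded number of consecutive pairs and moves each other rank by at most one. So $\widetilde\xi_n^{(h)}$ changes by $O(1/n)$, and the Efron--Stein inequality bounds the variance. The formula for the mean follows from $\E\max_i|R_i/n-V_i|=O(n^{-1/2})$.

For $h_1$, condition on observations $1$ and $2$ and on their being consecutive. The others are then i.i.d.\ from the law conditioned on $U$ not lying between $U_1$ and $U_2$. This law is within $|U_1-U_2|$ of the original one in total variation. Hence the conditional mean of $|R_1-R_2|$ is $n|V_1-V_2|+O(1+n|U_1-U_2|)$. The spacings add up to at most one, so $\E T_n=n\E S_n+O(n)$.
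\end{proof}

Under \ref{C1} and \ref{C4}, center $\Psi$ so that $\int\Psi=0$. Then $C_h=\int\|\Psi\|^2$. Let $g(u)=\E(\Psi(V)\mid U=u)$ on $[0,1]$ and $g=0$ elsewhere. Let $\Sigma(\mathrm d\omega)=\|\widehat g(\omega)\|^2\d\omega/(2\pi)$, whose total mass is $A=\int\|g\|^2$. Put
\[
\gamma_n=\int_\R\min(1,n^2/\omega^2)\,\Sigma(\mathrm d\omega).
\]
For $h_1$ we take $\Psi(y)(v)=\sqrt2\{\I(y\le v)-v\}$ in $L^2[0,1]$. Then $g(u)(v)=\sqrt2\{G(u,v)-v\}$ and $A=\xi/3$.

\begin{lemma}\label{four}
Under \ref{C1} and \ref{C4}, $1-\E S_n^{(h)}/(nC_h)\ge c\gamma_n$ for $n\ge4$. If $\int_\R\|g(x+t)-g(x)\|^2\d x\le Bt$ for all $t>0$, then $\gamma_n\ge cA\min(1,n^2A^2/B^2)$.
\end{lemma}
\begin{proof}
We have $S_n^{(h)}\le\sum_i\|\Psi(V_i)\|^2-\sum_{i<n}\langle\Psi(V_{[i]}),\Psi(V_{[i+1]})\rangle$. The pairs $(U_{(i)},U_{(i+1)})$ have total intensity $n(n-1)(1-x'+x)^{n-2}$ on $0<x<x'<1$. Conditioning on the $U_i$'s gives
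\[
C_h-\frac{\E S_n^{(h)}}n\ge\iint k_n(x-x')\langle g(x),g(x')\rangle\d x\d x'=\int_\R\widehat k_n\d\Sigma,
\]
where $k_n(t)=\frac{n-1}2(1-|t|)_+^{n-2}$. Two integrations by parts yield
\[
\widehat k_n(\omega)=(n-1)(n-2)(n-3)\int(1-t)^{n-4}\,\frac{1-\cos\omega t}{\omega^2}\d t .
\]
The range $t\le1/n$ alone contributes at least $c\min(1,n^2/\omega^2)$. This proves the first claim.

The hypothesis of the second claim reads $2\int_\R(1-\cos\omega t)\d\Sigma\le Bt$. Averaging over $t\in[0,2/\Omega]$ gives $\Sigma(|\omega|>\Omega)\le B/\Omega$. So at least half of the mass of $\Sigma$ lies in $|\omega|\le2B/A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
The function $G(\cdot,v)-v$, extended by zero, has increments at most $1$ in size and variation at most $\mathrm{TV}(G(\cdot,v))+2$. So $B=2(L+2)$ is admissible. The two lemmas give
\[
\E\xi_n\ge c\min(\varepsilon,\varepsilon^3n^2/L^2)-C/n .
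\]
Since $L^2\ge n$, we have $(\varepsilon\sqrt n)^3\ge\tau_n$. Thus $\sqrt n\,\E\xi_n\to\infty$ uniformly on the class, and Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
On $\cV(L,1)$ we have $V=f(U)$ and
\begin{equation}\label{layer}
h(f(x),f(x'))\le C|f(x)-f(x')|=C\int|G(x,v)-G(x',v)|\d v .
\end{equation}
(i) Here $g=\Psi\circ f$ and $A=C_h$. By \eqref{layer}, $B=CL$ is admissible. Hence $\E\widetilde\xi_n^{(h)}\ge c\min(1,n^2/L^2)-Cn^{-1/2}$, and Chebyshev's inequality applies.

(ii) By \eqref{layer}, $\E S_n^{(h)}\le CL$. If $L=o(n)$, Lemma \ref{mom} shows that $\widetilde\xi_n^{(h)}\to1$ in probability, uniformly on the class.

Now let $L/n\to\infty$. Since \ref{C4} fails and $h$ is continuous, there is a function $b$ with $\int b=0$, $|b|\le\frac12$ and $\delta:=\iint h(y,z)b(y)b(z)\d y\d z>0$. The quantile functions $Q_\pm$ of the densities $1\pm b$ are $2$-Lipschitz. Let $m$ be the largest even integer not above $L/4$. Put $f=Q_+\circ t_m$ on $[0,\frac12]$ and $f=Q_-\circ t_m$ on $[\frac12,1]$. Both formulas give $f(\frac12)=1$, so $f$ is $L$-Lipschitz. Moreover $f(U)$ is uniform.

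We have $\E S_n^{(h)}/n=\iint k_n(x-x')h(f(x),f(x'))\d x\d x'$. Replacing $k_n(x-x')$ by its averages over the grid squares of side $1/m$ changes it by $O(n/m)=o(1)$ in $L^1$. On a grid square in $[0,\frac12]^2$ or in $[\frac12,1]^2$, the average of $h(f(x),f(x'))$ is $\iint h(y,z)(1\pm b(y))(1\pm b(z))\d y\d z$, with the respective sign. Each of these two regions has weight tending to $\frac12$. Therefore $\E S_n^{(h)}/n\to C_h+\delta$. By Lemma \ref{mom}, $\widetilde\xi_n^{(h)}\to-\delta/C_h<0$ in probability, so the power tends to zero.
\end{proof}

\section{Upper bounds on power}
Write $\mathbf V=(V_{[1]},\dots,V_{[n]})$. Under independence its law $\P_0$ is uniform on $[0,1]^n$. The first lemma shows that an unknown marginal can make the values of the $X_{(i)}$'s useless. \citet{DKN} obtain a similar reduction from Ramsey's theorem. We use the known device of random exponential stretching, which preserves functional dependence.

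\begin{lemma}\label{hide}
Fix $n$ and a prior on finitely many copulas, and let $\mathbb Q$ be the resulting law of $\mathbf V$. Let $\phi$ have level $\alpha'$ under all product laws with continuous marginals, and let $\eta>0$. Then there is a random smooth strictly increasing map $\Gamma$, independent of the copula, with the following property. The average power of $\phi$ against $(\Gamma(U),V)$ exceeds by at most $\eta$ the power of the best level-$\alpha'$ test of $\P_0$ against $\mathbb Q$.
\end{lemma}
\begin{proof}
Let $\Delta_n=\{u\in\R^n:u_1<\dots<u_n\}$. A \emph{stretch} is a random smooth map $\R\to\R$ with positive derivative, independent of everything else and applied coordinatewise. We claim that, given finitely many random vectors with densities on $\Delta_n$, some stretch makes their laws arbitrarily close in total variation.

For $n=1$, add a variable $H$ uniform on $[-a,a]$ with $a$ large. Suppose the claim holds for $n$, and consider vectors $(W_0,\dots,W_n)$. Stretches preserve absolute continuity, so we may assume that the laws of $(W_1,\dots,W_n)$ are already close. Apply $x\mapsto H+e^{bx}$. The image is a fixed function of $(H+e^{bW_0},W^b)$, where
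\[
W_i^b=b^{-1}\log(e^{bW_i}-e^{bW_0}),\qquad 1\le i\le n .
\]
The diffeomorphism $w\mapsto(w_0,w^b)$ tends to the identity in $C^1$ on compact subsets of $\Delta_{n+1}$ as $b\to\infty$. So the law of $W^b$ tends to that of $(W_1,\dots,W_n)$ in total variation. For fixed $b$ and $a\to\infty$, the laws of $(H+e^{bW_0},W^b)$ and $(H,W^b)$ merge in total variation. This proves the claim.

Since $L^1(\Delta_n)$ is separable, one sequence of stretches makes any two densities merge. Precede it by the stretch $x\mapsto\sum_{j=1}^nE_je^{jx}$, with i.i.d.\ exponential $E_j$. By the Vandermonde determinant, this sends each point of $\Delta_n$ to a vector with a density. We obtain stretches $\Gamma_k$ such that the laws of $\Gamma_k(u)$ and $\Gamma_k(u')$ merge for all $u,u'\in\Delta_n$.

We may assume that $\phi$ is symmetric in the observations, and so is a function of the sample sorted by $X$. Let $\mathbf U=(U_{(i)})_{i\le n}$ and $\psi_k(w)=\E\phi(\Gamma_k(\mathbf U),w)$. Then $\E_0\psi_k(\mathbf V)\le\alpha'$, as this is an average of null rejection probabilities. Under the prior, dominated convergence gives $\E\phi(\Gamma_k(\mathbf U),\mathbf V)-\E\psi_k(\mathbf V)\to0$. Take $\Gamma=\Gamma_k$ with $k$ large.
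\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Let $\theta=\min(1,2\varepsilon)$ and $J=\lfloor L/(6\theta)\rfloor$. Cut $[0,1]$ into $J$ equal cells, and declare each active independently with probability $\theta$. On active cells put $V=t_J(U)$. On the others let $V$ be uniform and independent of $U$. Then $\xi$ is the fraction of active cells, and each active cell adds at most $3$ to $\int\mathrm{TV}(G(\cdot,v))\d v$. Since $J\theta\sim L/6\to\infty$, the copula lies in $\cV(L,\varepsilon)$ with probability tending to one. By Lemma \ref{hide}, it suffices to show that the density $\Lambda$ of $\mathbf V$ satisfies $\E_0\Lambda^2\to1$.

The observations in one cell occupy an interval $B$ of indices. Given the counts and the active cells, these blocks are independent. In an active cell the block has a density $\lambda_B\le|B|!$, and $\lambda_B=1$ if $|B|\le2$, by the symmetry of the tent. Let $\mathcal B$ be the set of blocks of size at least $3$ in active cells. Then $\Lambda=\E\prod_{B\in\mathcal B}\lambda_B$.

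Put $r=n/J=O(\varepsilon n/L)$. We have $r\to0$, because $(\varepsilon n/L)^3\le\tau_n$. Any $s$ uniform spacings have joint density at most $n^s$, and the $|B|-1$ spacings inside a block add up to at most $1/J$. So given disjoint intervals all belong to $\mathcal B$ with probability at most $\prod_B\theta r^{|B|-1}/(|B|-1)!$. Expanding the product shows that, for weights $a(B)\ge0$,
\begin{equation}\label{poly}
\E\prod_{B\in\mathcal B}(1+a(B))\le\exp\sum_{|B|\ge3}a(B)\frac{\theta r^{|B|-1}}{(|B|-1)!}.
\end{equation}
Let $\mathcal B'$ be an independent copy of $\mathcal B$, with union $D$. In $\prod_{\mathcal B}\lambda_B\prod_{\mathcal B'}\lambda_{B'}$, bound $\lambda_B$ by $|B|!$ whenever $B\in\mathcal B$ meets $D$. The remaining factors involve disjoint coordinates and integrate to one. At most $k|D|$ intervals of size $k$ meet $D$, so \eqref{poly} gives
\[
\E_0\Lambda^2\le\E e^{b|D|},\qquad b=\theta\sum_{k\ge3}k^2r^{k-1}=O(\theta r^2).
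\]
Apply \eqref{poly} again with $a(B)=e^{b|B|}-1$. This gives $\log\E_0\Lambda^2=O(n\theta^2r^4)=O(\tau_n^2)\to0$.
\end{proof}

\begin{lemma}[After Chen and Ottolini]\label{LAN}
Assume \eqref{crit}, and let $m=\lfloor L/2\rfloor$. The density $\Lambda$ of $\mathbf V$ for $V=t_m(U)$ satisfies $\log\Lambda=2\mu Z_n-2\mu^2+o_{\P_0}(1)$.
\end{lemma}
\begin{proof}
Let $W=2\{mU\}-1$, so that $V=|W|$. Sorting by $U$ is lexicographic sorting by the independent pair $(\lfloor mU\rfloor,W)$. A sequence $w$ with $d$ descents is compatible with $\binom{m+n-1-d}{n}$ sequences of first coordinates. Put $s=\sum_{i<n}\mathrm{sign}(w_i-w_{i+1})=2d-n+1$. The density of $(W_{[i]})$ relative to the uniform law is therefore
\[
\frac{n!}{m^n}\binom{m+n-1-d}{n}=\prod_{j=0}^{n-1}\Big(1+\frac{2j-n+1-s}{2m}\Big)=:Q(s).
\]
Each comparison is decided by the sign of the entry with larger modulus. With $v_i=|w_i|$, this gives
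\[
s=\sum_{i=1}^n\mathrm{sign}(w_i)\big\{\I(i<n,\,v_i>v_{i+1})-\I(i>1,\,v_i>v_{i-1})\big\}.
\]
The number $N^\circ$ of nonzero braces lies between $N_n$ and $N_n+2$. Averaging over the signs gives $\Lambda=\lambda(N^\circ)$, where $\lambda(k)$ is the mean of $Q$ at a sum of $k$ independent random signs.

Uniformly in $|s|\le n+1$, we have $Q'/Q=O(n/m)=o(1)$ and $Q''/Q\sim n^2/(4m^2)$. Hence
\[
\tfrac12\{Q(s+1)+Q(s-1)\}=Q(s)\big\{1+(\tau/2+o(1))n^{-1/2}\big\}.
\]
So $\log\lambda(k+1)-\log\lambda(k)=(\tau/2+o(1))n^{-1/2}$ uniformly in $k<n$. Since $(\tau/2)\sqrt{8/45}=2\mu$, we get $\log\Lambda=c_n+(2\mu+o(1))Z_n+o(1)$, with a constant $c_n$ and uniform error terms. By the bounded differences inequality, all exponential moments of $Z_n$ are bounded under $\P_0$. Now $\E_0\Lambda=1$ forces $c_n\to-2\mu^2$.
\end{proof}

\begin{lemma}\label{tent}
Assume \eqref{crit} and \ref{C1}. Against $V=t_m(U)$ with $m=\lfloor L/2\rfloor$, the power of $\phi_n^{(h)}$ tends to $\Phi(e(h)\mu-z_\alpha)$. The same holds if the $V_i$ are used in place of the $R_i/n$.
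\end{lemma}
\begin{proof}
We first linearize under $\P_0$, as is standard for serial rank statistics \citep{HIP}. For a symmetric array $a$ with zero diagonal, let $D(a)$ be the sum of $a_{ij}$ over consecutive observations minus $n^{-1}\sum_{i,j}a_{ij}$. Suppose $a$ depends only on the $V_i$'s. Given these, $D(a)$ has mean zero, and variance at most $Cn\max a_{ij}^2$ by the Efron--Stein inequality. By uniform continuity, the arrays $h(R_i/n,R_j/n)$ and $h(V_i,V_j)$ thus give the same $D$ up to $o_{\P_0}(\sqrt n)$.

The additive part $h-K_h$ contributes $O(1)$ to $D$, and $n^{-1}\sum_{i,j}K_h(V_i,V_j)=O_{\P_0}(1)$. So both standardized coefficients equal
\begin{equation}\label{lin}
-\frac1{\sqrt n\,\|K_h\|}\sum_{i<n}K_h(V_{[i]},V_{[i+1]})+o_{\P_0}(1).
\end{equation}
A summand is uncorrelated with every triple that does not contain both of its indices. Given $V_{[i]}=y$ and $V_{[i+1]}=z$, the expected number of monotone triples containing both is $1-|y-z|$. So an interior summand has covariance $-\langle K_h,K_{h_1}\rangle$ with $N_n$. By the central limit theorem for $2$-dependent sequences, \eqref{lin} and $Z_n$ are asymptotically jointly normal, with unit variances and correlation $e(h)/2$. Lemma \ref{LAN} and Le Cam's third lemma show that \eqref{lin} tends to $N(e(h)\mu,1)$ under the alternative.
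\end{proof}

\begin{remark}\label{lags}
The same computation applies to the pairs $(V_{[i]},V_{[i+k]})$. The covariance is $+\langle K_h,K_{h_1}\rangle$ for $k=2$ and zero for $k\ge3$. Hence the equally weighted average over lags $1,\dots,M$, with fixed $M\ge2$, has limiting power $\alpha$ against the tent. This is the averaging that \citet{LH} use to gain power against smooth alternatives.
\end{remark}

\section{Proofs of Proposition \ref{P1} and Theorems \ref{T3} and \ref{T4}}

\begin{proof}[Proof of Proposition \ref{P1}]
From the definitions, almost everywhere,
\begin{equation}\label{ode}
p_x=nq,\qquad q_x=n(p-G),\qquad p_v=\rho,\qquad q_v=\rho_x/n,\qquad|\rho_x|\le n\rho .
\end{equation}
The functions $p$ and $q$ are Lipschitz in each variable, and $q$ vanishes on the boundary of $[0,1]^2$. Also $\nu_v=\rho-n^{-2}\rho_{xx}$ as distributions in $x$. So, for almost every $v$ and every Lipschitz $\psi$ on $[0,1]$,
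\begin{equation}\label{weak}
\int\psi\d\nu_v=\int(\psi\rho+n^{-2}\psi_x\rho_x)\d x .
\end{equation}

Realize the $U_i$'s as the points in $[0,1]$ of a Poisson process of rate $n$ on $\R$. Allowing neighbors outside $[0,1]$ changes our sums by $O(1)$. By Mecke's formula, the values of $f$ at the two neighbors of a point $x$ are independent with c.d.f.s $p^\pm(x,\cdot)$. Averaging over the two neighbors gives
\[
\E S_\kappa=n\iint(G+p-2Gp)\d x\d v+O(1).
\]
Here $\int G\d x=\int p\d x=v$. By \eqref{ode}, $\int Gp\d x=\int(p-q_x/n)p\d x=\int(p^2+q^2)\d x$. This proves \eqref{meanS}.

The triple centered at $x$ is monotone with probability $p^-(1-p^+)+p^+(1-p^-)$, evaluated at $v=f(x)$. This equals $\chi(p)+2q^2$, where $\chi(t)=2t(1-t)$. Thus
\[
\E N_\kappa=n\iint\{\chi(p)+2q^2\}\,\nu_v(\mathrm dx)\d v+O(1).
\]
By \eqref{weak} and \eqref{ode},
\[
\iint\chi(p)\,\nu_v(\mathrm dx)\d v=\iint\{\chi(p)p_v+\chi'(p)qq_v\}\d v\d x .
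\]
For each $x$, the first term integrates in $v$ to $\int\chi=1/3$. Since $\chi''=-4$, the second integrates by parts to $2\int q^2\rho\d v$. This proves \eqref{meanN}.
\end{proof}

\begin{lemma}[Sharp inequalities]\label{sharp}
Consider laws $P_n\in\cM(L_n)$ with $\iint\{(p-v)^2+q^2\}\d x\d v\to0$. Then
\begin{equation}\label{s1}
\iint q^2\d x\d v\ge(1-o(1))\frac{n^2}{90L^2}.
\end{equation}
If moreover $P_n\in\cL(L_n)$, then
\begin{equation}\label{s2}
\iint q^2\rho\d x\d v\ge(1-o(1))\frac{n^2}{90L^2},\qquad
\iint q^2\,\nu_v(\mathrm dx)\d v\ge(1-o(1))\frac{n^2}{30L^2}.
\end{equation}
\end{lemma}
\begin{proof}
For almost every $v$, let $x_1,\dots,x_J$ be the jumps of $G(\cdot,v)$ in $(0,1)$, so that $1\le J\le L$. The points $\pm x_j$ cut the circle $\R/2\mathbb Z$ into arcs on which $G$ is alternately $0$ and $1$. By \eqref{ode}, $q$ is monotone on each arc. We use the following elementary fact: if $q$ is monotone with $|q_x|\ge s$ on an interval of length $\ell$, then its square has integral at least $s^2\ell^3/12$ there.

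\emph{Step 1: good arcs.} Fix $\eta\in(0,\frac14)$ and $v\in[2\eta,1-2\eta]$. Call an arc good if its length is at most $\eta/n$ and $|p-v|\le\eta$ on it. Let $b(v)$ be the length of the part of $[0,1]$ covered by the other arcs. Cut each arc longer than $\eta/n$ into pieces of length between $\eta/(2n)$ and $\eta/n$.

Note that $|p_x|\le n/2$. If $|p-v|>\eta$ somewhere on a piece or a short arc, then $|p-v|\ge\eta/2$ throughout it. On every other piece $|q_x|\ge n\eta$, so $q^2$ has average at least $\eta^4/48$. Hence $b(v)\le48\eta^{-4}\int\{(p-v)^2+q^2\}\d x$, and
\begin{equation}\label{bad}
\int_{2\eta}^{1-2\eta}b(v)\d v\to0 .
\end{equation}

\emph{Step 2: a weighted bound.} Let $w>0$ be an even $2$-periodic Lipschitz function with
\begin{equation}\label{wt}
|w_x|\le nw,\qquad\sum_{j=1}^J\frac1{w(x_j)}\le L .
\end{equation}
Let $A_j$ be the arc adjacent to $x_j$ on which $G=0$. Let $\ell_j$ be its length if it is good, and $\ell_j=0$ otherwise. For an even function, the sum of the integrals over the $A_j$ is twice the integral over $[0,1]\cap\{G=0\}$. In particular, $\sum_j\ell_j\ge2(1-v-b(v))_+$. By H\"older's inequality and \eqref{wt},
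\[
\Big(\sum_j\ell_j\Big)^3\le J\sum_j\frac1{w(x_j)}\sum_jw(x_j)\ell_j^3\le L^2\sum_jw(x_j)\ell_j^3 .
\]
On a good $A_j$ we have $q_x\ge n(v-\eta)$ and $w\ge e^{-\eta}w(x_j)$. Therefore
\[
\int q^2w\,\I(G=0)\d x\ge\frac{e^{-\eta}n^2(v-\eta)^2}{24}\sum_jw(x_j)\ell_j^3\ge\frac{e^{-\eta}n^2}{3L^2}(v-\eta)^2(1-v-b(v))_+^3 .
\]
The set $\{G=1\}$ gives the same bound with $(1-v-\eta)^2(v-b(v))_+^3$ at the end. Add the two, integrate over $v$, use \eqref{bad}, and let $\eta\to0$. For any weights $w(\cdot,v)$ satisfying \eqref{wt}, we obtain
\[
\liminf_n\frac{L^2}{n^2}\iint q^2w\d x\d v\ge\frac13\int v^2(1-v)^2\d v=\frac1{90}.
\]
The choice $w=1$ proves \eqref{s1}.

\emph{Step 3: the weight $\rho$.} Let $f$ be $L$-Lipschitz. The area formula states that $\int\psi(x,f(x))|f'(x)|\d x=\int\sum_{x:f(x)=v}\psi(x,v)\d v$ for measurable $\psi\ge0$. It implies that, on $[0,1]$,
\begin{equation}\label{area}
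\sum_{x:f(x)=v}\delta_x\le L\nu_v\quad\text{for almost every }v .
\end{equation}
Taking $\psi=1/\rho$ in \eqref{weak}, we find
\[
\sum_j\frac1{\rho(x_j,v)}\le L\int\frac{\mathrm d\nu_v}{\rho}=L\int\Big(1-\frac{\rho_x^2}{n^2\rho^2}\Big)\d x\le L .
\]
So $w=\rho(\cdot,v)$ satisfies \eqref{wt}, and Step 2 gives the first part of \eqref{s2}.

\emph{Step 4: the values at the jumps.} As $q$ is monotone on each arc and vanishes at $x=0$ and $x=1$,
\[
2\sum_j|q(x_j,v)|\ge\int|q_x|\d x=n\int|p-G|\d x\ge n\Big\{2v(1-v)-\int|p-v|\d x\Big\}.
\]
By \eqref{area} and the Cauchy--Schwarz inequality, $\int q^2\d\nu_v\ge L^{-2}(\sum_j|q(x_j,v)|)^2$. Integrate over $v$, using $\iint|p-v|\to0$ and $\int v^2(1-v)^2\d v=1/30$. This gives the second part of \eqref{s2}.
\end{proof}

\begin{lemma}[Coupling with independence]\label{couple}
Consider any laws $P_n$ with $\E\xi_n\to0$. Then $\sqrt{5n/2}\,(\xi_n-\E\xi_n)$ and $Z_n-\E Z_n$ each tend to $N(0,1)$. Moreover, $\E S_\kappa-\E S_n$ and $\E N_\kappa-\E N_n$ are $o(\sqrt n)$.
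\end{lemma}
\begin{proof}
Lemmas \ref{mom} and \ref{four} give $\gamma_n\to0$ for the kernel $h_1$. Choose $\delta_n\to0$ with $\gamma_n/\delta_n^2\to0$, and put $\ell=\delta_n/n$. By Plancherel's theorem,
\[
\int_\R\Big\|\frac1\ell\int_x^{x+\ell}g\Big\|^2\d x\le4\gamma_n/\delta_n^2\to0 .
\]
For an interval $I\subset[0,1]$, let $F_I$ be the c.d.f.\ of $V$ given $U\in I$, which is continuous. Average over the shifts of a grid of mesh $\ell$, and note that the two end cells are negligible. We find a partition of $[0,1]$ into cells of length at most $\ell$ with $\sum_I|I|\int|F_I(v)-v|\d v\to0$.

When $U\in I$, put $V'=F_I(V)$ and draw $U'$ afresh, uniformly on $I$. Then $(U',V')$ is uniform on $[0,1]^2$, and $\E|V-V'|$ equals the last sum. Choose $\eta_n\to0$ with $\P(|V-V'|>\eta_n)\to0$. Primes will denote statistics of the sample $(U_i',V_i')$.

Consider $k$ observations, where $n/2\le k\le2n$. All limits below are uniform in $k$. Call an observation regular if it is alone in its cell and $|V-V'|\le\eta_n$. A given observation is regular with probability tending to one, and it then has the same position in both $U$-orders.

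The increments $S_k-S_{k-1}$ and $N_k-N_{k-1}$ are bounded. They depend only on observation $k$ and its two nearest neighbors on each side. By exchangeability, these five observations exist and are regular with probability tending to one. The corresponding five values $V'$ are i.i.d.\ uniform, so they are more than $2\eta_n$ apart with probability tending to one. Hence the increments of $S_k-S_k'$ and of $N_k-N_k'$ tend to zero in $L^2$.

If observation $n$ has two neighbors, with ranks $R_-$ and $R_+$, then
\[
T_n-T_{n-1}=M+|R_n-R_-|+|R_n-R_+|-|R_+-R_-| .
\]
Here $M$ counts the consecutive pairs among the first $n-1$ observations whose $V$-values enclose $V_n$. By regularity and the Glivenko--Cantelli theorem, the rank terms differ between the two samples by $o_{\P}(n)$. Suppose a pair and observation $n$ are regular. The pair is then counted in both of $M$ and $M'$ or in neither, unless one of its values $V'$ is within $2\eta_n$ of $V_n'$. So $M-M'=o_{\P}(n)$. As the increments are $O(n)$, the increment of $T_n-T_n'$ is $o(n)$ in $L^2$.

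For symmetric statistics $W_k$, the Efron--Stein inequality gives $\var\,W_n\le n\E(W_n-W_{n-1})^2$. Thus $\var(N_n-N_n')=o(n)$ and $\var(\xi_n-\xi_n')=o(1/n)$. The two limit laws now follow from those under independence.

Finally, $\E N_k'=(k-2)_+/3$. The increments of $\E(N_k-N_k')$ are bounded, and they are $o(1)$ for $n/2\le k\le2n$. Since $\var\,\kappa=n$, we get $\E N_\kappa-\E N_n=o(\sqrt n)$. The same argument applies to $S$.
\end{proof}

Suppose now that $P_n\in\cM(L_n)$ and $\E\xi_n\to0$. Lemma \ref{mom}, Lemma \ref{couple} and \eqref{meanS} give
\begin{equation}\label{final}
\E\xi_n=6\iint\{(p-v)^2+q^2\}\d x\d v+o(n^{-1/2}).
\end{equation}
In particular, the hypothesis of Lemma \ref{sharp} holds.

\begin{proof}[Proof of Theorem \ref{T3}]
The tent map belongs to $\cL(L_n)$. So Lemma \ref{tent} gives the upper bounds in (i) and (ii). If $e(h)=1$, then $K_h=cK_{h_1}$ with $c>0$. Thus $h-ch_1$ has the form $a(y)+a(z)$. It vanishes on the diagonal, so $a=0$. This completes (ii).

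For the lower bound in (i), take any $P_n\in\cM(L_n)$. By Lemmas \ref{mom} and \ref{four}, $\E\xi_n\ge-C/n$. Passing to a subsequence, we may assume that $\E\xi_n$ has a nonnegative limit. If the limit is positive, the power tends to one by Chebyshev's inequality. If it is zero, \eqref{final} and \eqref{s1} give
\[
\liminf_n\sqrt{5n/2}\;\E\xi_n\ge\sqrt{5/2}\;\tau/15=\mu .
\]
By Lemma \ref{couple}, the power is then at least $\Phi(\mu-z_\alpha)-o(1)$.

For (iii), let $\psi$ be an increasing homeomorphism of $[0,1]$. Take $V=t_m(U)$ and $Y=F^{-1}(\psi(V))$. This law belongs to $\cL(L_n)$. The coefficient $\xi_n^{(h,F)}$ now applies the kernel $h^\psi(y,z)=h(\psi(y),\psi(z))$ to the $V_i$'s. By Lemma \ref{tent}, its power tends to $\Phi(e(h^\psi)\mu-z_\alpha)$. Let $\psi$ tend pointwise to the indicator of $(t,1]$, where $0<t<1$. Then $h^\psi$ tends in $L^2$ to $h(0,1)|\I(y>t)-\I(z>t)|$, and direct integration gives $e(h^\psi)\to\sqrt{10}\,t(1-t)$. Let $t\to0$.
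\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
By Lemma \ref{LAN}, the Neyman--Pearson test of $\P_0$ against the tent, based on $\mathbf V$ and with level tending to $\alpha$, has limiting power $\Phi(2\mu-z_\alpha)$. The class $\cL(L_n)$ is invariant under increasing transformations of $X$. So Lemma \ref{hide} gives the upper bound for all tests.

For $\phi_n^*$, take any $P_n\in\cL(L_n)$, and assume as before that $\E\xi_n$ converges. If the limit is positive, then $\xi_n>n^{-1/3}$ with probability tending to one. If it is zero, then Lemma \ref{couple}, \eqref{meanN} and \eqref{s2} give
\[
\E N_n-\frac n3\ge2\Big(\frac1{90}+\frac1{30}\Big)\frac{n^3}{L^2}-o(\sqrt n)=\Big(\frac{4\tau}{45}-o(1)\Big)\sqrt n .
\]
Hence $\liminf_n\E Z_n\ge2\mu$. By Lemma \ref{couple}, the power is at least $\Phi(2\mu-z_\alpha)-o(1)$.
\end{proof}

\end{document}
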